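# Message Coverage under Churn with Finite-Rate Links: A Jitter Criterion and a Resistance Bound for Keep-Newest Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single source broadcasts a stream of rate $\alpha$ to peers that go online and offline and that keep only their $k$ newest messages. Harwood and Ohrimenko analyzed this system under instantaneous exchange, and asked what happens with general churn and non-instantaneous links. We let peers pass on their buffers at independent Poisson contacts, with any topology and any latency distributions, and bound the coverage of the stream in terms of the delay of one isolated message.

For every churn trace, a message is received with probability between $K$ and $K\log(e/K)$, where $K$ is the Kolmogorov distance between two single message arrival distributions on that trace. Both bounds are optimal. For finite-state Markov churn, including the Engset model, and a bounded contact rate per peer, we eliminate the trace: coverage lies between $Q/4$ and $4Q^c$. Here $Q$ is the largest probability that the delay falls in a window of length $k/\alpha$, and $c>0$ does not depend on the size, topology or latencies of the network. Under such churn, on a bounded-degree overlay with unit contact rates and zero latency, constant coverage requires $1+k/\alpha$ to be at least of order the square root of the effective resistance to the source. On the complete overlay with uniform contacts and zero latency, a unit buffer gives constant coverage at any fixed message rate.

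## 1 Introduction

A peer with a finite buffer makes room for a new message by dropping an old one. In a peer-to-peer (P2P) network, a message can therefore disappear before it has reached everyone. The probability that it reaches a given peer is its *coverage* at that peer. Coverage depends on the message rate, on the buffer size and on the *churn*, the movement of peers between the online and offline states.

Harwood and Ohrimenko [8] derived mean field equations for coverage in their Instantaneous Message Exchange (IME) model, where all online peers share a message at once. They left open whether the system can still be described accurately when the churn is general and exchange takes time. In that setting, successive messages travel together. They use the same links and wait for the same absent peers, and a later message can erase an earlier one anywhere along the way.

As an example, consider a stream sent along a long path. If every message took exactly one hour, none would be overtaken. Losses come from the variation in the delay, which we call *jitter*. It is easy to see that small jitter gives good coverage. The converse is the difficulty. Successive messages see nearly the same churn, so their delays might be widely spread and yet so strongly correlated that the stream arrives intact. We show that this cannot happen under Markov churn with bounded contact rates.

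### 1.1 Non-instantaneous message exchange

We keep the single source and the buffer rule of [8], and replace instantaneous exchange by Poisson contacts with random latencies. Let $D$ be the delay of an isolated message to a given peer, and put

$$Q(s)=\sup_t \mathbb P[t-s<D\le t].$$

We prove the following.

1. **Arbitrary churn** (Theorem 1). Given the churn trace, two single message distributions determine the coverage up to an optimal logarithmic factor. The trace may be heavy-tailed, correlated or deterministic, provided it is independent of the contact attempts.
2. **Markov churn** (Theorem 2, our main result). Fix a finite-state Markov churn law and a bound on the contact rate per peer. Along any sequence of networks, buffer sizes and message rates, coverage tends to zero if and only if $Q(k/\alpha)$ does.
3. **Topology** (Theorems 3 and 4). Assume Markov churn and zero latency. On a bounded-degree overlay with unit contact rates, $Q(s)=O((1+s)/\sqrt{\mathcal R})$, where $\mathcal R$ is the effective resistance to the source. For fixed $k$ and $\alpha$, a typical peer of a large ring or square grid thus loses almost the whole stream. On the complete overlay with contact rate $1/N$ per pair, coverage stays bounded away from zero.

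### 1.2 Related work

The closest work is [8]. Lindemann and Waldhorst [10] give a related analytical model for mobile devices with finite buffers. Without churn, the unit buffer rule is studied extensively under the name age of information. Yates [16] computes the mean version age in memoryless gossip networks, and Nasser, Issa and Abou-Faycal [12] find the age distribution in memoryless preemptive networks. These results describe how old a peer's message is. The fraction of messages received depends on the joint law of successive deliveries, and Yates [17] notes that the delivery rate is challenging to calculate even on a line. Haeupler, Kim and Médard [7] prove optimality results for network coding with finite buffers, which is a different protocol. We know of no earlier criterion for keep-newest coverage on general overlays under churn.

Our proofs borrow from three sources. Theorem 1 rests on a conditional correlation inequality of van den Berg, Häggström and Kahn [2]. Theorem 2 rests on an entropy inequality that we prove here. It is analogous to the spin/edge factorization of Blanca et al. [3], and the use of entropy to bound the spreading of small sets goes back to Ahlswede and Gács [1].

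Theorem 3 uses a perturbation argument of Mermin–Wagner type. For planar first-passage percolation with independent weights, fluctuation lower bounds are due to Newman and Piza [13], Pemantle and Peres [14], Chatterjee [4] and Elboim [5]. Under churn the passage times are dependent, so we perturb the times of the events themselves. Moving close points together as rigid clusters follows an idea used by Richthammer [15] for planar particle systems.

### 1.3 Organization

Section 2 describes the model and treats arbitrary churn. Section 3 treats Markov churn. Section 4 relates buffer size to topology, and Section 5 concludes. Table 1 lists the notation. Logarithms are natural.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $N$ | number of peers |
| $o,\ v$ | source and receiving peer, $v\ne o$ |
| $\alpha,\ k$ | message rate and buffer size |
| $\omega,\ \Pi$ | churn trace and contact attempts |
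| $d$ | bound on the total contact rate of a peer |
| $T(s)$ | arrival time at $v$ of an isolated message generated at time $s$ |
| $D,\ Q$ | the delay $T(0)$ and its concentration function |
| $\bar C_v$ | coverage at $v$ |
| $\mathcal R$ | effective resistance between $o$ and $v$ |

## 2 Contact model and analytical formulation

### 2.1 Contact model

For each ordered pair of distinct peers $(u,u')$, *attempts* start at the points of a Poisson process of rate $w_{uu'}\ge0$. Each attempt has a finite nonnegative latency whose law may depend on the pair. All these processes and latencies are independent, and we write $\Pi$ for the whole collection.

An attempt with start $\tau$ and latency $\ell$ *touches* $u$ at time $\tau$ and $u'$ at time $\tau+\ell$. It is a *contact* if both peers are online when touched. In that case, at time $\tau+\ell$, peer $u'$ merges its buffer with the one that $u$ had at time $\tau$ and keeps the $k$ newest messages. The times at which $u$ is touched form a Poisson process of rate $\sum_{u'}(w_{uu'}+w_{u'u})$. We let $d$ be an upper bound on these rates.

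The churn $\omega$ is independent of $\Pi$. We call it *Markov churn* if the peers follow independent stationary copies of an irreducible continuous time Markov chain on a finite set of *phases*, a nonempty subset of which are online. The Engset model of [8] has two phases, with arrival rate $\lambda$ and departure rate $\mu$. Additional phases give phase-type online and offline periods.

The source generates messages at times $m_1<m_2<\cdots$, whether or not it is online. These times are independent of $(\omega,\Pi)$ and tend to infinity. Buffers are initially empty. A peer *receives* a message if that message is ever in its buffer.

### 2.2 Single message broadcast

A *route* is a sequence of contacts in which each starts at the peer where the preceding one arrived, and no earlier than that arrival. Let $T(s)\in[s,\infty]$ be the earliest arrival at $v$ of a route that leaves $o$ at or after time $s$. The function $T$ is nondecreasing. For $s<s'$ define

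$$K(s,s')=\sup_t\Big(\mathbb P[T(s)\le t\mid\omega]-\mathbb P[T(s')\le t\mid\omega]\Big)=\sup_t\mathbb P[T(s)\le t<T(s')\mid\omega]. \tag{1}$$

This quantity uses only the separate distributions of $T(s)$ and $T(s')$.

### 2.3 Multiple message broadcast

The $k$ newest elements of a union can be found from the $k$ newest elements of each part. By induction over contacts, each buffer therefore holds the $k$ newest messages that have a route to its peer. So message $i$ is in the buffer of $v$ at time $t$ exactly when $T(m_i)\le t<T(m_{i+k})$, and

$$v\text{ receives message } i\iff T(m_i)<T(m_{i+k}). \tag{2}$$

For stationary churn, put $g(s)=\mathbb P[T(0)<T(s)]$. This function is nondecreasing and subadditive. Since $T(s)-s$ has the law of $D$, we have $\mathbb P[T(0)\le t<T(s)]=\mathbb P[t-s<D\le t]$. Hence

$$g(s)\ge Q(s). \tag{3}$$

For a periodic or Poisson stream of rate $\alpha$, the coverage is $\bar C_v=\mathbb E\,g(m_{k+1}-m_1)$. In both cases

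$$\tfrac14\, g(k/\alpha)\le\bar C_v\le 2\,g(k/\alpha). \tag{4}$$

The upper bound follows from $g(s)\le(1+s\alpha/k)\,g(k/\alpha)$. For the lower bound, $m_{k+1}-m_1\ge k/(2\alpha)$ with probability at least $1/2$, by Markov's inequality for the number of messages, and $g(k/(2\alpha))\ge g(k/\alpha)/2$.

### 2.4 Coverage under arbitrary churn

We use the following result, which is [2, Theorem 3.2] with the arcs reversed.

> Let the arcs of a finite directed graph be open independently, and let $W$ be the set of vertices with an open path to a fixed vertex. Conditional on another fixed vertex not belonging to $W$, any two increasing functions of $W$ have nonnegative covariance.

In this subsection the trace is fixed and all probabilities are conditional on it. Fix $s<s'$ and write $X=T(s)$ and $Z=T(s')$.

**Lemma 1.** *For $x<y$,*

$$\mathbb P[X>x,\ Z>y]\;\mathbb P[Z>x]\le\mathbb P[X>x]\;\mathbb P[Z>y].$$

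*Proof.* If $x\le s'$, then $\mathbb P[Z>x]=1$ and the events $\{X>x\}$ and $\{Z>y\}$ are independent. So assume $s'<x$.

Divide $[s,y]$ into short intervals, with $s'$ and $x$ among the endpoints. Make a vertex $(u,j)$ for each peer $u$ and interval $j$. The arcs $(u,j)\to(u,j+1)$ are always open. The arc $(u,j)\to(u',j')$ is open if a contact from $u$ to $u'$ starts in interval $j$ and arrives in interval $j'$. Since the trace is fixed, the arcs are independent.

Let $o_s,o_{s'}$ be the copies of $o$ just after $s,s'$. Let $v_x,v_y$ be the copies of $v$ just before $x,y$. Let $W$ be the set of vertices that reach $v_x$.

The event $\{W=W_0\}$ depends only on arcs with head in $W_0$. If $o_{s'}\notin W_0$, then on this event no open path from $o_{s'}$ enters $W_0$. The conditional probability that $o_{s'}$ fails to reach $v_y$ is then the probability of that failure in the graph with $W_0$ deleted, which increases with $W_0$. The indicator of $o_s\notin W$ decreases with $W$. By the quoted result, $\{o_s\not\to v_x\}$ and $\{o_{s'}\not\to v_y\}$ have nonpositive covariance given $\{o_{s'}\not\to v_x\}$. Both events are contained in the conditioning event, so this is the required inequality for the discrete graph.

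Almost surely there are finitely many contacts in $[s,y]$, different contacts share no start or arrival time, and none starts or arrives at $s,s',x$ or $y$. The discrete events therefore agree with the continuous ones for all sufficiently fine divisions. Dominated convergence completes the proof. ∎

**Theorem 1.** *Fix any network as in Section 2.1, any churn trace and any generation times. With $K=K(m_i,m_{i+k})$,*

$$K\le\mathbb P[v\text{ receives message }i\mid\omega]\le K\log(e/K),$$

*where the right side is $0$ if $K=0$. Neither bound can be improved at any $K\in(0,1)$.*

*Proof.* Take $s=m_i$ and $s'=m_{i+k}$. The lower bound follows from (1) and (2).

For the upper bound, choose $x_0<\dots<x_n$ with $x_0<s$. Put $x_{n+1}=\infty$, $u_j=\mathbb P[Z>x_j]$ for $j\le n$, and $u_{n+1}=0$. By (1), $\mathbb P[X>x_{j-1}]\ge (u_{j-1}-K)^+$. Whenever $u_{j-1}>0$, Lemma 1 therefore gives

$$\mathbb P[x_{j-1}<X\le Z\le x_j]\ge(u_{j-1}-u_j)\Big(1-\frac K{u_{j-1}}\Big)^+ .$$

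For $j=n+1$ this holds directly. Summing over $j$, the probability that $X$ and $Z$ lie in the same interval is at least

$$\int_0^1(1-K/u)^+\,du=1-K\log(e/K).$$

Along nested divisions whose points become dense in $[s,\infty)$, this event decreases to $\{X=Z\}$. Now apply (2).

For optimality, take two peers that are always online, one link of rate $w$, and generation times $0$ and $s$. With zero latency, $g(s)=K=1-e^{-ws}$.

Next let $0<s<1$ and $w>1/(1-s)$. Give the latency the distribution function $h/w$, where $h(x)=0$ for $x<0$, $h(x)=\min\{w,1/(1-x)\}$ on $[0,1)$, and $h(x)=w$ for $x\ge1$. Then $D$ has hazard rate $h$. Its density equals $1$ on $[0,1-1/w]$ and is smaller afterwards, so $K=s$. Contacts started after time $s$ arrive at time $x$ at rate $h(x-s)$. As $w\to\infty$,

$$1-g(s)=\int_s^\infty\mathbb P[D>x]\,h(x-s)\,dx\longrightarrow\int_s^1\frac{1-x}{1-x+s}\,dx=1-s\log(e/s).\qquad∎$$

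In general, $K$ cannot be replaced by $Q$. Keep $o$ and $v$ online and join them through $n$ parallel relays, with unit contact rates and total latency $j$ through relay $j$. Let one uniformly chosen relay be online forever and the others offline. Then $Q(1)\le1/n$, while $g(1)$ is a positive constant independent of $n$.

## 3 Coverage under Markov churn

In the last example, the trace almost determines a widely spread delay. We now exclude this possibility under Markov churn with bounded contact rates. Throughout this section, $\omega$ records the phases, and constants depend only on the churn chain and on $d$.

### 3.1 Entropy inequalities

Write $\mathrm{KL}$ for relative entropy and $H(p,p')^2=\frac12\int(\sqrt{dp}-\sqrt{dp'})^2$ for squared Hellinger distance. We use the chain rule, convexity, data processing, and the standard bounds

$$2H^2\le\mathrm{KL},\qquad\|p-p'\|_1^2\le8H(p,p')^2,\qquad\mathbb E_pF\le\mathrm{KL}(p\|p')+\log\mathbb E_{p'}e^F. \tag{5}$$

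We also use Finner's inequality [6]. If each of finitely many independent variables is an argument of at most $\ell$ of the nonnegative functions $f_i$, then $\mathbb E\prod_i f_i^{1/\ell}\le\prod_i(\mathbb Ef_i)^{1/\ell}$.

**Lemma 2.** *Let $p,p',p''$ be distributions on a finite set, with every entry of $p''$ at least $m>0$. For $0<\eta\le1/2$,*

$$\mathrm{KL}(p\|p'')\le(1+\eta^{-1})\,\mathrm{KL}(p\|p')+\eta^{-1}\log\big(1+6m^{-\eta}H(p',p'')^2\big).$$

*Proof.* Write $\mathrm{KL}(p\|p'')=\mathrm{KL}(p\|p')+\mathbb E_p\log(p'/p'')$, and apply the last bound in (5) to $F=\eta\log(p'/p'')$. With $z=\sqrt{p'/p''}\le m^{-1/2}$,

$$\mathbb E_{p'}e^F-1=\mathbb E_{p''}\big[z^{2+2\eta}-1-(1+\eta)(z^2-1)\big].$$

The bracket and its derivative vanish at $z=1$, and its second derivative is at most $6m^{-\eta}$ on $[0,m^{-1/2}]$. The bracket is therefore at most $3m^{-\eta}(z-1)^2$. ∎

### 3.2 What the trace reveals about the contacts

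Let $Y$ consist of $\Pi$ together with the phase of each peer at each time it is touched. Then $Y$ determines all contacts.

**Lemma 3.** *There is a constant $\beta\in(0,1]$ such that, for every event $B$ determined by $\omega$ and every event $E$ determined by $Y$,*

$$\mathbb P[B\cap E]^2\le\mathbb P[B]\;\mathbb P[E]^{1+\beta}.$$

The reason is that each peer spends a positive fraction of its time in long untouched stretches, and its chain forgets what happened early in such a stretch. Thus $Y$ misses a fixed share of any information about the trace.

*Proof.* By approximation, we may assume that $B$ and $E$ depend on a bounded time window. After translating that window far to the right, starting every peer in a fixed phase at time $0$ changes the probabilities by an arbitrarily small amount. So it suffices to treat this initial condition, with events that depend on $(0,t_*]$ for an integer $t_*$. We keep in $Y$ only the phases at times in $(0,t_*]$.

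Assume $\mathbb P[B\cap E]>0$ and let $\nu=\mathbb P[\,\cdot\mid B\cap E]$. With subscripts denoting marginals, define

$$A_1=\mathrm{KL}(\nu\|\mathbb P)-\mathrm{KL}(\nu_\omega\|\mathbb P_\omega),\qquad A_2=\mathrm{KL}(\nu\|\mathbb P)-\mathrm{KL}(\nu_Y\|\mathbb P_Y).$$

We will show that, for a constant $C\ge1$,

$$\mathrm{KL}(\nu_Y\|\mathbb P_Y)\le C(A_1+A_2). \tag{6}$$

We have $\mathrm{KL}(\nu\|\mathbb P)=-\log\mathbb P[B\cap E]$, and the two marginal divergences are at least $-\log\mathbb P[B]$ and $-\log\mathbb P[E]$. So (6) gives the lemma with $\beta=1/C$.

*Step 1: cells.* A *cell* $i=(u,n)$, with $n\ge1$, carries the path $\omega_i$ of peer $u$ on $(n-1,n]$. Order the cells first by peer and then by time. Let $P_i$ and $\nu_i$ be the laws of $\omega_i$ given $\omega_{<i}$ under $\mathbb P$ and $\nu$. Let $\nu_i^\Pi$ be its law under $\nu$ given both $\omega_{<i}$ and $\Pi$. Put

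$$a_i=H(\nu_i,P_i),\qquad b_i=H(\nu_i^\Pi,P_i),\qquad S=\sum_i\mathbb E_\nu a_i^2.$$

The three laws agree when $n>t_*$, so all sums below have finitely many nonzero terms. Note that $a_i\in[0,1]$ is a function of $\omega$ alone. Since $\omega$ and $\Pi$ are independent under $\mathbb P$, the chain rule gives

$$A_1=\mathbb E_\nu\mathrm{KL}(\nu_{\Pi\mid\omega}\|\mathbb P_\Pi)=\mathrm{KL}(\nu_\Pi\|\mathbb P_\Pi)+\sum_i\mathbb E_\nu\mathrm{KL}(\nu_i^\Pi\|\nu_i). \tag{7}$$

By the triangle inequality for $H$, this implies

$$\sum_i\mathbb E_\nu(a_i-b_i)^2\le A_1. \tag{8}$$

We need two more general facts. First, suppose each function $F_i(\omega,\Pi)$ uses only the attempts in a fixed region, and each possible attempt lies in at most $\ell$ of these regions. Conditionally on $\omega$, apply (5) to $\ell^{-1}\sum_iF_i$ and then use Finner's inequality. This gives

$$\mathbb E_\nu\sum_iF_i\le\ell A_1+\mathbb E_\nu\sum_i\log\mathbb E_\Pi e^{F_i}, \tag{9}$$

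where $\mathbb E_\Pi$ averages over $\mathbb P_\Pi$ with $\omega$ fixed.

Second, divide the cells of each peer into finite consecutive blocks $J$. Let $Z_J$ be a function of $(\Pi,\omega_J)$ that records at least the phases at the touched times in $J$ and at the end of $J$. Then

$$\mathrm{KL}(\nu_Y\|\mathbb P_Y)\le\mathrm{KL}(\nu_\Pi\|\mathbb P_\Pi)+\sum_J\mathbb E_\nu\mathrm{KL}\big(\nu_{Z_J\mid\Pi,\omega_{<J}}\,\big\|\,\mathbb P_{Z_J\mid\Pi,\omega_{<J}}\big). \tag{10}$$

Indeed, $Y$ is a function of $\Pi$ and the $Z_J$, so the chain rule gives (10) with $Z_{<J}$ in place of $\omega_{<J}$. By the Markov property, conditioning on all of $\omega_{<J}$ leaves the reference law unchanged. By convexity, it can only increase the expected divergence.

*Step 2: a bound in terms of $S$.* Let $M_t$ be the transition matrix of the churn chain. By irreducibility, there are $c_0\in(0,1/2]$ and an integer $r\ge1$ such that all entries of $M_t$ are at least $c_0t^r$ for $0<t\le1$.

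Apply (10) with single cells as blocks, recording only the required phases. If the touches cut cell $i$ into lengths $t_0,\dots,t_j$, then each value of $Z_i$ has reference probability at least $\prod_l (c_0t_l^r)$. Put $W_i=\prod_l(c_0t_l)^{-1/2}$. Apply Lemma 2, with $\eta=1/(2r)$, to the laws of $Z_i$ induced by $\nu_i^\Pi$, $\nu_i$ and $P_i$. Data processing and (7) yield

$$\mathrm{KL}(\nu_Y\|\mathbb P_Y)\le(1+2r)A_1+2r\,\mathbb E_\nu\sum_i\log(1+6W_ia_i^2).$$

By the Dirichlet integral,

$$\mathbb E_\Pi W_i\le\sum_{j\ge0}d^{\,j}c_0^{-(j+1)/2}\,\frac{\Gamma(1/2)^{j+1}}{\Gamma((j+1)/2)}<\infty .$$

An attempt touches at most two cells. Hence (9) with $\ell=2$ gives

$$\mathrm{KL}(\nu_Y\|\mathbb P_Y)\le C(A_1+S). \tag{11}$$

*Step 3: idle blocks lose information.* Fix an integer $L$ and a residue class modulo $L$. For each peer $u$ and each positive $n'$ in that class, form a block from the cells $(u,n)$ with $n\ge1$ and $n'-L<n\le n'$. Call the block *idle* if $u$ is not touched during $(n'-L,n']$. Let $Z_J$ be the final phase if $J$ is idle, and the whole path $\omega_J$ otherwise.

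For $i\in J$, let $e(i)$ be the number of later cells in $J$. Let $\delta_i$ be the difference between the laws of the final phase of cell $i$ under $\nu_i^\Pi$ and $P_i$. Let $p_J$ and $p'_J$ be the laws of the final phase of $J$ given $(\Pi,\omega_{<J})$ under $\nu$ and $\mathbb P$. Telescoping over the cells gives

$$p_J-p'_J=\sum_{i\in J}\mathbb E_\nu[\delta_i\mid\Pi,\omega_{<J}]\,M_1^{e(i)}.$$

On vectors with sum zero, $M_1$ contracts the $\ell_1$ norm by the factor $\rho=1-c_0$. Also $\|\delta_i\|_1^2\le8b_i^2$, and all entries of $p'_J$ are at least $c_0$. Bounding relative entropy by the $\chi^2$ divergence and using Cauchy–Schwarz, we obtain, with $C_1=8/c_0^2$,

$$\mathrm{KL}(p_J\|p'_J)\le c_0^{-1}\|p_J-p'_J\|_1^2\le C_1\sum_{i\in J}\rho^{e(i)}\,\mathbb E_\nu[b_i^2\mid\Pi,\omega_{<J}].$$

Now subtract (10) from the identity

$$\mathrm{KL}(\nu\|\mathbb P)=\mathrm{KL}(\nu_\Pi\|\mathbb P_\Pi)+\sum_i\mathbb E_\nu\mathrm{KL}(\nu_i^\Pi\|P_i).$$

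The blocks that are not idle cancel. Since $\mathrm{KL}(\nu_i^\Pi\|P_i)\ge2b_i^2$,

$$A_2\ge\mathbb E_\nu\sum_{J\text{ idle}}\ \sum_{i\in J}\big(2-C_1\rho^{e(i)}\big)b_i^2 .$$

Summing over the $L$ residue classes gives

$$LA_2\ge\mathbb E_\nu\sum_i\kappa_ib_i^2,\qquad\kappa_{(u,n)}=\sum_{j=0}^{L-1}(2-C_1\rho^j)\,\mathbf 1\{u\text{ is untouched in }(n+j-L,\,n+j]\}. \tag{12}$$

*Step 4: averaging the weights.* Choose $L\ge C_1/(1-\rho)$. Then $|\kappa_i|\le2L$ and $\mathbb E_\Pi\kappa_i\ge\kappa:=Le^{-dL}$. Each attempt affects at most $4L$ of the $\kappa_i$. Put $\theta=\kappa/(8L^2)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\log\mathbb E_\Pi e^{-\theta\kappa_ia_i^2}\le-\theta\kappa a_i^2+4L^2\theta^2a_i^4\le-\tfrac12\theta\kappa a_i^2 .$$

Inequality (9) with $F_i=-\theta\kappa_ia_i^2$ therefore gives

$$\tfrac12\kappa S\le\mathbb E_\nu\sum_i\kappa_ia_i^2+4LA_1/\theta.$$

By (8) and Cauchy–Schwarz, $\sum_i\mathbb E_\nu|a_i^2-b_i^2|\le2\sqrt{SA_1}+A_1$. Combining this with (12),

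$$\tfrac12\kappa S\le LA_2+4L\sqrt{SA_1}+(2L+4L/\theta)A_1 .$$

As $S$ is finite, it follows that $S\le C(A_1+A_2)$. Together with (11), this proves (6). ∎

### 3.3 The coverage criterion

**Theorem 2.** *Assume Markov churn and a total contact rate of at most $d$ per peer. There is $c>0$, depending only on the churn chain and $d$, such that for every such network, every $k$, and every periodic or Poisson stream of rate $\alpha$,*

$$\tfrac14\,Q(k/\alpha)\le\bar C_v\le4\,Q(k/\alpha)^c .$$

*Proof.* The lower bound follows from (3) and (4). For the upper bound, put $s=k/\alpha$ and

$$E_j=\{T(0)\le js,\ T(s)>(j-1)s\},\qquad j\ge1.$$

These events are determined by $Y$, and $\mathbb P[E_j]=\mathbb P[(j-2)s<D\le js]$. Thus $\mathbb P[E_j]\le2Q(s)$ and $\sum_j\mathbb P[E_j]\le2$.

Each event $\{T(0)\le t<T(s)\}$ is contained in some $E_j$, so $K(0,s)\le\max_j\mathbb P[E_j\mid\omega]$. The maximum exists almost surely because the terms are summable. Let $B_j$ be the event that $j$ is the first maximizing index. The $B_j$ are disjoint, so Lemma 3 and Cauchy–Schwarz give

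$$\mathbb EK(0,s)\le\sum_j\mathbb P[B_j\cap E_j]\le\Big(\sum_j\mathbb P[E_j]^{1+\beta}\Big)^{1/2}\le2\,Q(s)^{\beta/2}.$$

On $[0,1]$ we have $K\log(e/K)\le2\sqrt{K/e}$. Theorem 1 and Jensen's inequality now yield $g(s)\le2Q(s)^{\beta/4}$. Apply (4). ∎

## 4 Overlay topology and buffer size

Theorem 2 reduces the question of vanishing coverage to a question about one message. We answer it for two classes of overlay. Throughout this section the churn is Markov and the latency is zero, so delay comes from waiting for contacts. A peer is *informed* once the message generated at time $0$ has reached it.

### 4.1 Bounded-degree overlays

Take a connected undirected overlay with maximum degree $\Delta$ and contact rate $1$ in each direction of each edge. Regard the edges as unit resistors, and let $\varphi$ be the voltage with $\varphi(o)=0$ and $\varphi(v)=1$. We use the standard facts [11, Chapter 2]

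$$\sum_{\text{edges }uu'}(\varphi(u)-\varphi(u'))^2=1/\mathcal R,\qquad\mathcal R\le\operatorname{dist}(o,v).$$

**Theorem 3.** *In this setting there are $C,c>0$, depending only on the churn chain and $\Delta$, such that*

$$Q(s)\le\frac{C(1+s)}{\sqrt{\mathcal R}},\qquad\bar C_v\le C\Big(\frac{1+k/\alpha}{\sqrt{\mathcal R}}\Big)^c .$$

*In particular, $\bar C_v\ge\varepsilon$ requires $1+k/\alpha\ge(\varepsilon/C)^{1/c}\sqrt{\mathcal R}$.*

*Proof.* By Theorem 2, it suffices to bound $Q$. We will shift the events at each peer $u$ by an amount roughly proportional to $\varphi(u)$. This moves $D$ while changing the law of the history very little.

*Step 1: a finite history.* Call a peer *watched* while its closed neighborhood contains both an informed and an uninformed peer. Only contacts between watched peers can inform anyone. A peer that has not yet been watched has had no influence on the broadcast, so its phase has the stationary law, independently of the history observed so far. We may therefore freeze each phase whenever its peer is not watched, without changing the law of $D$.

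Run this process until all peers are informed. Its *events* are a root event at $o$ at time $0$, the phase changes, and the informing of peers. Each event is located at the peer whose status changes. Let $a_*$ be the event that informs $v$.

The event rates at a peer depend only on its closed neighborhood, and their sum is at most a constant $\Lambda$. Once a member of that neighborhood is informed, at most $\Delta+1$ successive contacts on specified links inform all of it. By irreducibility, each of these takes bounded expected time from any phases. The expected number of events at any peer is thus at most a constant $M_0$.

Call two events *related* if their locations are within distance $2$. The *type* of a history consists of the initial phases, the sequence of status changes at each peer, and the order of each related pair. Given the type, the admissible time vectors $(t_a)$ are, up to a null set, exactly those that put the root at $0$ and respect these orders. Indeed, the orders determine the rate of each event just before it occurs. Positivity of the times is automatic, because every event other than the root follows a related event.

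The density of a history is the product of its event rates times $\exp(-\sum_u\int r_u(t)\,dt)$, where $r_u(t)$ is the total event rate at $u$. The function $r_u$ changes only at events in the closed neighborhood of $u$, whose order is fixed by the type. It vanishes before the first of these events and after the last. For each type, the density is therefore proportional to $e^{-\ell(t)}$, with $\ell$ linear.

*Step 2: clusters.* Let $b=1+\Delta^2$, which bounds the size of a ball of radius $2$, and let $\delta=1/(4\Lambda b)$. Define $\chi(z)=\sin^2(\pi z/2)$ on $[0,1]$, with $\chi=0$ to the left and $\chi=1$ to the right. For a related pair $e$, let $z_e$ be the later time minus the earlier time, divided by $\delta$, with the order taken from the type.

Given the history, independently mark each related pair *loose* with probability $\chi(z_e)$, and *tight* otherwise. Let $\mathcal T$ be the type together with the marks. Given $\mathcal T$, the times have density

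$$f(t)\ \propto\ e^{-\ell(t)}\prod_{e\text{ loose}}\chi(z_e)\prod_{e\text{ tight}}\mathbf 1\{z_e>0\}\big(1-\chi(z_e)\big).$$

A *cluster* is a connected component of the graph on events formed by the tight pairs. Let $\mathcal G$ be the event that the root and $a_*$ lie in different clusters. On $\mathcal G$, choose a representative of each cluster as a function of $\mathcal T$, taking the root and $a_*$ for their clusters. Let $h_a$ be the value of $\varphi$ at the location of the representative of $a$. Then $h$ equals $0$ at the root and $1$ at $a_*$.

Along a line in direction $h$, the tight factors are constant. The restriction of $f$ to such a line has a locally Lipschitz derivative. Far enough out in either direction it is zero or a pure exponential, which decays on almost every line because $f$ is integrable. So $\int f''=0$ on almost every line, and hence $\int f'^2/f=\int f\,(-\log f)''$. Integrating over lines gives

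$$I:=\int\frac{(\partial_hf)^2}{f}=\delta^{-2}\,\mathbb E\Big[\sum_{e=\{a,a'\}\text{ loose}}(h_a-h_{a'})^2\,(-\log\chi)''(z_e)\ \Big|\ \mathcal T\Big]. \tag{13}$$

Since $h_{a_*}=1$, each line can be parametrized by $D=t_{a_*}$, with Jacobian $1$. On almost every line, $\sup f\le\int|f'|$. The conditional density of $D$ is therefore at most $\int|\partial_hf|\le\sqrt I$. Consequently

$$Q(s)\le\mathbb P[\mathcal G^c]+s\sqrt{\mathbb E[I;\mathcal G]}. \tag{14}$$

*Step 3: counting chains.* A *chain* of length $m\ge1$ is a sequence of $m+1$ distinct events in which consecutive events are related and less than $\delta$ apart in time. The expected number of chains with prescribed locations $u_0,\dots,u_m$ is at most

$$(m+1)\,M_0\,(2\Lambda\delta)^m. \tag{15}$$

To see this, generate the events by thinning independent Poisson clocks of rate $\Lambda$, one per peer. There are $m+1$ choices for the position of the earliest event in the chain, and in expectation at most $M_0$ choices for that event. By the strong Markov property, the clocks after it are fresh. The other members are distinct later rings, each confined to an interval of length $2\delta$ by its neighbor in the chain. The Poisson factorial moment formula gives the factor $(2\Lambda\delta)^m$.

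On $\mathcal G^c$, some chain starting at the root has length at least $\operatorname{dist}(o,v)/2\ge\mathcal R/2$. The same count, with the earliest event fixed, gives

$$\mathbb P[\mathcal G^c]\le\sum_{m\ge\mathcal R/2}(2\Lambda\delta b)^m\le2^{1-\mathcal R/2}\le C/\sqrt{\mathcal R}.$$

A pair contributes to (13) only if $z_e<1$ and it joins two different clusters. It then lies on a chain between their representatives. So $(h_a-h_{a'})^2$ is at most the sum of $(\varphi(u_0)-\varphi(u_m))^2$ over all chains through $e$, a quantity that does not depend on the marks. Now average over the marks and use $\chi\cdot(-\log\chi)''=\pi^2/2$ on $(0,1)$. A chain of length $m$ passes through $m$ pairs, so

$$\mathbb E[I;\mathcal G]\le C\,\mathbb E\sum_{\text{chains}}m\,(\varphi(u_0)-\varphi(u_m))^2\le C\,\mathbb E\sum_{\text{chains}}m^2\sum_{j=1}^m(\varphi(u_j)-\varphi(u_{j-1}))^2 .$$

The sum of $(\varphi(u)-\varphi(u'))^2$ over pairs within distance $2$ is at most $C/\mathcal R$. Given $j$ and $(u_{j-1},u_j)$, there are at most $b^{m-1}$ choices for the other locations. By (15),

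$$\mathbb E[I;\mathcal G]\le\frac C{\mathcal R}\sum_{m\ge1}m^3(m+1)2^{-m}.$$

Substitution in (14) completes the proof. ∎

On a ring, $\mathcal R$ is of order $N$ for a typical peer. On a square grid it is at least of order $\log N$, by the Nash-Williams inequality [11, Chapter 2]. For large $N$, constant coverage thus requires $k=\Omega(\alpha\sqrt N)$ and $k=\Omega(\alpha\sqrt{\log N})$, respectively.

The order $\sqrt{\mathcal R}$ cannot be increased in general. Take a path of $n$ edges from $o$ to $v$, with Engset churn, so that $\mathcal R=n$. The hop times are independent with bounded variance, because every hop after the first starts with an online sender and a stationary receiver. Chebyshev's inequality gives $Q(s)\ge1-O(n/s^2)$. By (3), coverage is close to $1$ once $k/\alpha$ is a large multiple of $\sqrt{\mathcal R}$.

### 4.2 The complete overlay

Finally, let every peer contact every other, as in the IME model, but at bounded total rate. The proof below is a standard branching approximation. Without churn, the delay is described by Janson [9].

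**Theorem 4.** *Assume Markov churn, zero latency and $w_{uu'}=1/N$ for all $u\ne u'$. There is $c>0$, depending only on the churn chain, such that $\bar C_v\ge c\min\{1,k/\alpha\}$ for all $N\ge2$.*

*Proof.* The function $Q$ is subadditive, and $D$ is finite for each $N$. By (3) and (4), it suffices to find, for large $N$, a window of bounded length that contains $D$ with probability bounded below.

Let $G$ be the generator of the churn chain and $p$ its stationary law. The matrix with entries $G_{ab}+p_b\mathbf 1\{a,b\text{ online}\}$ has a Perron eigenvalue $\gamma$ with a positive right eigenvector $\xi$. Multiplying the eigenvector equation by $p$ shows that $\gamma>0$. Let $n_t$ be the number of informed peers, and let $Z_t$ be the sum of $\xi$ over their phases. These two quantities are within constant factors of each other.

Let $\sigma$ be the first time that some phase frequency among all peers differs from its stationary value by more than $N^{-1/4}$, capped at $\log^2N$. By Hoeffding's inequality, half this deviation has probability $e^{-\Omega(\sqrt N)}$ at any fixed time. The total jump rate is $O(N)$, so $\mathbb P[\sigma<\log^2N]\to0$.

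Before $\sigma$, the process $Z$ has bounded jumps, jump rate $O(n_t)$, and drift

$$Z_t\big(\gamma+O(N^{-1/4}+n_t/N)\big).$$

Fix a small $\varepsilon>0$. For $x\in\{\varepsilon/2,\varepsilon\}$, let $\tau$ be the minimum of $\sigma$ and the first time that $n_t\ge xN$. Before $\tau$, the drift of $Z$ is at least $\gamma Z/2$, and the drift of $-1/Z$ is at least $c/n_t-C/n_t^2$. For fixed $n_0$, the expected time before $\tau$ with $n_t\le n_0$ is bounded, because the source informs new peers at a rate bounded below whenever it is online. Dynkin's formula for $Z$ and for $-1/Z$ therefore gives

$$\mathbb E\int_0^\tau\Big(\frac{n_t}N+\frac1{n_t}\Big)dt\le C .$$

The drift of $\log Z$ is $\gamma+O(N^{-1/4}+n_t/N+1/n_t)$, and its predictable quadratic variation grows at rate $O(1/n_t)$. Hence $\mathbb E|\log Z_\tau-\gamma\tau|\le C$. Since $Z_\tau=O(N)$, it follows that $\tau<\sigma$ with probability tending to $1$.

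With probability at least $1/2$, both levels $\varepsilon N/2$ and $\varepsilon N$ are thus reached within a constant $C'$ of time $\gamma^{-1}\log N$. At least $\varepsilon N/2-1$ peers are then informed in that window. By symmetry, $D$ lies in the window with probability at least $\varepsilon/5$ for large $N$. ∎

## 5 Conclusion

We have carried the coverage question of [8] to non-instantaneous exchange. For every churn trace, single message distributions determine the coverage up to an optimal logarithmic factor. For a fixed Markov churn law and bounded contact rates, coverage vanishes exactly when the delay spreads out on the scale $k/\alpha$, the time for which the source holds a message. Topology, which plays no part in the IME model, then decides the outcome. In the setting of Section 4, a fixed buffer retains a positive fraction of a fixed-rate stream on the complete overlay, and a vanishing fraction on large rings and square grids.

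These results concern one source and the keep-newest rule. Open problems include: (*i*) finding the best exponent in Theorem 2, (*ii*) removing the conditioning on the trace for Pareto session lengths, to which only Theorem 1 applies, and (*iii*) treating several sources that share the same buffers.
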